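# Exact error exponents for broadcasting, storing and comparing finite quantum experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ copies of a quantum system whose state is one of $r$ known density matrices, and ask how accurately the sample can be replaced by something simpler. If the states commute, a measurement is a sufficient statistic and nothing is lost. For arbitrary states we show that the infidelity of the best measure-and-prepare scheme, the infidelity of the best broadcast and the gap in Holevo's bound have the same exponent: the smallest quantum Chernoff distance between two *noncommuting* states of the set. Adding a quantum memory leads to an all-or-nothing law. For generic states on $\mathbb C^d$, a memory of dimension $o(n^{d(d-1)/2})$ leaves the exponent at the multiple Chernoff bound, whereas a constant multiple of $n^{d(d-1)/2}$ permits exact storage. For an arbitrary pair of faithful states, $d(d-1)/2$ is replaced by the number of positive roots of the Lie algebra generated by their logarithms. We also find the exponent of the Le Cam distance between the tensor powers of any two inequivalent pairs of faithful states. All converse bounds follow from a rigidity property of channels that are more accurate than the Bayes test.

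## 1. Introduction

Suppose that $n$ i.i.d. observations are drawn from one of $r$ probability distributions on a finite set. The vector of likelihoods is sufficient. It can be stored and copied, and a sample with the correct law can be regenerated from it. Keeping only the maximum likelihood decision loses information, but exponentially little. Torgersen [25] showed that the deficiency of the sample relative to the fully informative experiment decays at the rate of the multiple Chernoff bound. Krob and von Weizsäcker [17] found the same rate for the approach of the Shannon capacity to $\log r$.

For quantum states $\Sigma=\{\rho_1,\dots,\rho_r\}$, the decision problem is now well understood. The binary Chernoff bound is due to [1, 21]. Nussbaum and Szkoła [22] constructed a quantum version of the maximum likelihood rule by processing all eigenvectors in order of decreasing eigenvalue. They proved that it attains the multiple quantum Chernoff bound for pairwise linearly independent states, and that a variant always attains one third of it. Li [20] established the bound for all states. Cheng and Liu [6] made it dimension-free; see also [18].

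Sufficiency, in contrast, breaks down. Unless the states commute, no measurement attains Holevo's bound [13] and no channel broadcasts them [2]. Part of the system must be kept in quantum form [16]. Yet these obstructions fade as $n\to\infty$, since one can guess the state and prepare it again. This raises the question of how fast they fade, and of what it takes to do better than guessing. For two pure states, the explicit solutions in [3, 8] exhibit the Chernoff rate. Quantitative forms of the no-broadcasting theorem exist for mixed states [19], but we know of no earlier determination of the exponent.

In the present paper we answer the first question for every finite set of states. The exponent is the multiple Chernoff bound with the commuting pairs left out. We answer the second for all pairs of faithful states, for all sets of faithful qubit states, and for generic sets in every dimension. In these cases, improving on the exponent requires, up to a constant factor in dimension, as much quantum memory as storing the sample exactly. In particular, two generic states require as much as the whole state space.

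The reason is that a channel whose error is exponentially smaller than that of the Bayes test cannot merely reproduce the given states. It must nearly commute with an open piece of a Lie group which they generate. The same fact yields a counterpart of Torgersen's theorem for the distance between two product experiments.

Section 2 fixes notation, states the main results as Theorems 2–4, and discusses related work. Section 3 constructs the measurement that attains the exponent. Section 4 proves the rigidity property. It is applied to broadcasting in Section 5, to quantum memory in Section 6, and to the Le Cam distance in Section 7.

## 2. Notation and preliminaries

Logarithms are natural, and the *exponent* of a sequence $e_n$ is $\lim -\frac1n\log e_n$. A state is *faithful* if it is invertible. The states within a set $\Sigma$ are distinct, and their powers are taken on their supports. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $D(\cdot\|\cdot)$ for relative entropy. Put

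$$
\xi_{\rm QCB}(\rho,\sigma)=-\log\inf_{0<s<1}\operatorname{tr}[\rho^s\sigma^{1-s}],\qquad
\xi_{\rm QCB}(\Sigma)=\min_{i\ne j}\xi_{\rm QCB}(\rho_i,\rho_j).
$$

**Theorem 1** ([20–22]). *The minimal averaged error probability for testing $\rho_1^{\otimes n},\dots,\rho_r^{\otimes n}$ has exponent $\xi_{\rm QCB}(\Sigma)$.*

The Bures distance $b$ is given by $b^2(\rho,\sigma)=2-2\|\rho^{1/2}\sigma^{1/2}\|_1$. By Uhlmann's theorem it is the least distance between purifications. It satisfies

$$
b^2(\rho,\sigma)\le\|\rho-\sigma\|_1\le 2b(\rho,\sigma).\tag{2.1}
$$

For a channel $\Phi$ on $\mathcal H=(\mathbb C^d)^{\otimes n}$, define

$$
\operatorname{Loss}_n(\Phi)=\max_i b^2\big(\Phi(\rho_i^{\otimes n}),\rho_i^{\otimes n}\big).
$$

We study three quantities.

- The *storage error* $\operatorname{Sto}_n(k)$ is the infimum of the loss over channels that factor through an unlimited classical register together with a quantum register of dimension $k$. Equivalently, $\Phi$ has Kraus operators of rank at most $k$. For $k=1$ these are the measure-and-prepare channels.
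- The *broadcast error* $\operatorname{Bro}_n$ is the infimum, over channels from $\mathcal H$ to $\mathcal H\otimes\mathcal H$, of the larger of the losses of the two marginals.
- The *Holevo gap* is $\operatorname{Gap}_n=\chi-\sup_E I(E)$ for the states $\rho_i^{\otimes n}$ with uniform prior. Here $\chi$ is the entropy of the average state minus the average entropy, and $I(E)$ is the mutual information between $i$ and the outcome of the measurement $E$.

All three vanish if the states commute. Otherwise, set

$$
\xi_{\rm NC}(\Sigma)=\min\{\xi_{\rm QCB}(\rho_i,\rho_j):\ \rho_i\rho_j\ne\rho_j\rho_i\}.
$$

This is finite, because orthogonal states commute.

**Theorem 2.** *Let $\Sigma$ be any finite set of states on $\mathbb C^d$ that do not all commute. Then*

$$
\lim_{n\to\infty}-\frac1n\log\operatorname{Bro}_n
=\lim_{n\to\infty}-\frac1n\log\operatorname{Sto}_n(1)
=\lim_{n\to\infty}-\frac1n\log\operatorname{Gap}_n=\xi_{\rm NC}(\Sigma).
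$$

For faithful states, let $\mathfrak l$ be the complex Lie algebra generated by the matrices $\log\rho_i$. It is closed under adjoints, so it is the direct sum of its center and the semisimple algebra $\mathfrak s=[\mathfrak l,\mathfrak l]$. Let

$$
\gamma(\Sigma)=\tfrac12(\dim\mathfrak s-\operatorname{rank}\mathfrak s)
$$

be the number of positive roots of $\mathfrak s$. It is zero exactly when the states commute.

**Theorem 3.** *Let $\Sigma$ be a finite set of faithful states that do not all commute.*

(a) *There is a constant $C$ such that $\operatorname{Sto}_n(k)=0$ whenever $k\ge Cn^{\gamma(\Sigma)}$.*

(b) *Let $\rho_i,\rho_j$ be a noncommuting pair attaining $\xi_{\rm NC}(\Sigma)$. If $1\le k_n=o(n^{\gamma(\rho_i,\rho_j)})$, then*

$$
\lim_{n\to\infty}-\frac1n\log\operatorname{Sto}_n(k_n)=\xi_{\rm NC}(\Sigma).
$$

The two thresholds coincide when $r=2$, and also when $d=2$. They coincide for generic $\Sigma$ as well. Indeed, suppose the differences of eigenvalues of $\log\rho_i$ are distinct, and $\log\rho_j$ has no zero entry in the corresponding eigenbasis. Repeated commutators with $\log\rho_i$ then isolate every off-diagonal matrix unit. Hence $\mathfrak s=\mathfrak{sl}_d$ and $\gamma=d(d-1)/2$.

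For two $r$-tuples of states, possibly of different dimensions, the deficiency and the Le Cam distance are

$$
\delta(\Sigma,\Sigma')=\inf_\Phi\max_i\|\Phi(\rho_i)-\rho_i'\|_1,\qquad
\Delta(\Sigma,\Sigma')=\max\{\delta(\Sigma,\Sigma'),\delta(\Sigma',\Sigma)\}.
$$

The tuples are *equivalent* if $\Delta=0$.

**Theorem 4.** *Let $\Sigma,\Sigma'$ be $r$-tuples of faithful states with $\xi_{\rm QCB}(\Sigma)\le\xi_{\rm QCB}(\Sigma')$. Suppose that some pair attaining $\xi_{\rm QCB}(\Sigma)$ is not equivalent to the corresponding pair in $\Sigma'$. Then*

$$
\lim_{n\to\infty}-\frac1n\log\Delta(\Sigma^{\otimes n},\Sigma'^{\otimes n})=\xi_{\rm QCB}(\Sigma).
$$

For $r=2$ this covers all inequivalent pairs of faithful states, however close they are to each other.

We add some comments on context and scope.

1. *Guessing and preparing.* By Theorem 1, the channel that guesses $i$ and prepares $\rho_i^{\otimes n}$ has trace norm error at most $e^{-n\xi_{\rm QCB}(\Sigma)+o(n)}$. Suppose that a closest pair does not commute, as is generically the case. By (2.1), the storage and broadcast exponents above then hold in trace norm too. Moreover, the Le Cam distance from $\Sigma^{\otimes n}$ to the class of *all* commuting experiments has exponent $\xi_{\rm QCB}(\Sigma)$, since a commuting experiment at distance $\varepsilon$ gives a measure-and-prepare channel with error at most $2\varepsilon$.

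2. *Holevo's bound.* The Chernoff rate is known to govern the approach of $\chi$ to its limit; see, for example, [28]. Theorem 2 concerns the difference between $\chi$ and the accessible information. This can be exponentially smaller than the distance of either quantity from $\log r$.

3. *Compression.* Part (a) of Theorem 3 is a variant of compression by the Schur transform [27] and is included for comparison. Memory costs for continuous families with vanishing error are studied in [11, 26]. By [26], $\epsilon\log_2 n$ qubits suffice in that setting for every $\epsilon>0$ if classical memory is also available. Part (b) shows that the full $\gamma\log_2 n$ qubits become necessary at the Chernoff exponent, already for two states.

4. *Methods.* The ordering in Section 3 comes from [22], and its use with successive projective measurements from [6]. Commutator estimates of a similar kind appear in [5]. Section 4 builds on Petz's resolvent proof of data processing [23] and its quantitative form [4]. The harmonic mean used there is related to the testing error in [6]. The new point is a relative error estimate that remains exponentially small on the rare events responsible for testing errors.

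5. *Limitations.* Theorem 3(b) depends on faithfulness: two pure states can be stored exactly in one qubit. For nongeneric sets with $r\ge3$, we do not determine the exponent between the two thresholds. Nor do we determine the trace norm exponents when all closest pairs commute.

## 3. The measurement algorithm

Let $\rho_1,\dots,\rho_r$ be states on $\mathbb C^N$. A detector can stop when it finds the most likely hypothesis. A nearly sufficient statistic has to continue and record all the likelihoods.

**Algorithm 1.** *Initialize.* List the distinct positive eigenvalues of each state, and merge these lists into $w_1\ge\dots\ge w_m$. Let $P_j$ be the spectral projection belonging to $w_j$, and $\rho_{i(j)}$ its state. Write $P_j^1=P_j$ and $P_j^0=\mathbf 1-P_j$.

*For $j=1$ to $m$:* perform the projective measurement $\{P_j^0,P_j^1\}$ and record its outcome $x_j\in\{0,1\}$.

The resulting measurement is $E_x=K_x^*K_x$, where $K_x=P_m^{x_m}\cdots P_1^{x_1}$.

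**Lemma 1.** *Let $0<q\le1$. Suppose that each pair of states either commutes or satisfies $\inf_s\operatorname{tr}[\rho_i^s\rho_j^{1-s}]\le q$. Then, for every prior,*

$$
\chi-I(E)\le4m^4q\,\big(3+\log(N/q)\big).
$$

*Proof.* For a family of matrices $Y_x$, write $|Y|^2=\sum_x\|Y_x\|_2^2$. A factor $P_j^{x_j}$ at the extreme left or right drops out on summation over $x_j$, provided nothing else depends on $x_j$.

Fix $l$ and put $L=P_{l-1}^{x_{l-1}}\cdots P_1^{x_1}$. We have $P_l^{x_l}L(P_l-x_l)=P_l^{x_l}[L,P_l]$. Expanding the commutator by Leibniz's rule gives

$$
|K_x(P_l-x_l)|\le\sqrt2\sum_{j<l}\|[P_j,P_l]\|_2 .
$$

A term vanishes if $\rho_{i(j)}$ and $\rho_{i(l)}$ commute. Otherwise use $\|[P_j,P_l]\|_2^2\le2\operatorname{tr}[P_jP_l]$ and, since $w_j\ge w_l$,

$$
w_l\operatorname{tr}[P_jP_l]\le\inf_s w_j^sw_l^{1-s}\operatorname{tr}[P_jP_l]\le q .
$$

With $f_i(x)=\sum_{l:\,i(l)=i}w_l^{1/2}x_l$, the triangle inequality yields

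$$
|K_x(\rho_i^{1/2}-f_i(x))|\le m^2q^{1/2}.\tag{3.1}
$$

Let $h(u)=u\log u$ and $v_x=\operatorname{tr}E_x$, omitting outcomes with $v_x=0$. For a state $\omega$, define

$$
\Gamma(\omega)=\operatorname{tr}h(\omega)-\sum_xv_x\,h\big(\operatorname{tr}[E_x\omega]/v_x\big).
$$

Jensen's inequality gives $\Gamma\ge0$. For the prior $\pi$,

$$
\chi-I(E)=\sum_i\pi_i\Gamma(\rho_i)-\Gamma\Big(\sum_i\pi_i\rho_i\Big)\le\max_i\Gamma(\rho_i).
$$

For $u\ge0$ and $a>0$ we have

$$
0\le h(u)-u\log a-u+a\le\big(3+\log^+(u/a)\big)(\sqrt u-\sqrt a)^2.\tag{3.2}
$$

To check the upper bound, put $y=\sqrt{u/a}$. Use $\log y\le y-1$ for $y\le1$, and $\log y\le(y-1/y)/2$ for $y\ge1$.

Choose $\sqrt{a_x}=f_i(x)+\sqrt{q/N}$. Apply the lower bound in (3.2) to $\operatorname{tr}[E_x\rho_i]/v_x$, and the upper bound to the eigenvalues of $\rho_i$. This gives

$$
\begin{aligned}
\Gamma(\rho_i)&\le\sum_x\operatorname{tr}\big[E_x\big(h(\rho_i)-\rho_i\log a_x-\rho_i+a_x\big)\big]\\
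&\le\big(3+\log(N/q)\big)\,|K_x(\rho_i^{1/2}-\sqrt{a_x})|^2 .
\end{aligned}
$$

By (3.1) and $\sum_xv_x=N$, the last factor is at most $2m^4q+2q\le4m^4q$. ∎

## 4. Channels more accurate than the Bayes test

From now on, $\hat a$ denotes $a^{\otimes n}$. Consider two pairs of nonorthogonal states $(\rho,\sigma)$ and $(\rho',\sigma')$, in dimensions at most $d$. Primes always refer to the second pair. Write $\hat\rho=\sum\lambda P_\lambda$ and $\hat\sigma=\sum\mu Q_\mu$, summing over distinct eigenvalues including zero. There are at most $M=(n+1)^{2d}$ pairs $(\lambda,\mu)$.

Define $\phi(u)=\log\operatorname{tr}[\rho^u\sigma^{1-u}]$, a convex analytic function. For $t>0$, put

$$
Z_t=\sum_{\lambda>0,\ \mu}\frac{\lambda}{\lambda+t\mu}P_\lambda Q_\mu,\qquad
H(t)=\sum_{\lambda,\mu>0}\frac{t\lambda\mu}{\lambda+t\mu}\operatorname{tr}[P_\lambda Q_\mu].
$$

Both $Z_t$ and $\mathbf 1-Z_t$ have norm at most $M$, and

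$$
H(t)\le t^{1-u}e^{n\phi(u)},\qquad0\le u\le1.\tag{4.1}
$$

The maps $Z\mapsto P_\lambda ZQ_\mu$ are mutually orthogonal projections on Hilbert–Schmidt space. Completing the square in each block gives, for every $Z$,

$$
\|\hat\rho^{1/2}(\mathbf 1-Z)\|_2^2+t\|Z\hat\sigma^{1/2}\|_2^2
=H(t)+\|\hat\rho^{1/2}(Z-Z_t)\|_2^2+t\|(Z-Z_t)\hat\sigma^{1/2}\|_2^2.\tag{4.2}
$$

Suppose that a channel $\Phi$ satisfies

$$
b^2(\Phi(\hat\rho),\hat\rho')\le\varepsilon,\qquad b^2(\Phi(\hat\sigma),\hat\sigma')\le\varepsilon.\tag{4.3}
$$

Let $V:\mathcal H\to\mathcal H'\otimes\mathcal E$ be a Stinespring isometry for $\Phi$, with $\mathcal E$ sufficiently large. An operator $A$ on $\mathcal H'$ is identified with $A\otimes\mathbf 1$.

Viewed as vectors, $V\hat\sigma^{1/2}$ and $\hat\sigma'^{1/2}$ purify $\Phi(\hat\sigma)$ and $\hat\sigma'$. Uhlmann's theorem therefore provides a Hilbert–Schmidt isometry $J$, taking operators on $\mathcal H'$ to operators $\mathcal H\to\mathcal H'\otimes\mathcal E$, such that

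$$
J(AX)=A\,J(X),\qquad\|V\hat\sigma^{1/2}-J(\hat\sigma'^{1/2})\|_2\le\varepsilon^{1/2}.\tag{4.4}
$$

The same argument applies to $\rho$. In particular, for every $A$,

$$
\|AV\hat\rho^{1/2}\|_2\le\|A\hat\rho'^{1/2}\|_2+\|A\|\varepsilon^{1/2},\tag{4.5}
$$

and likewise for $\sigma$.

**Lemma 2.** *Under (4.3),*

$$
H(t)^{1/2}\le H'(t)^{1/2}+M\sqrt{(1+t)\varepsilon}.\tag{4.6}
$$

*Suppose also that $\phi=\phi'$. Put $\alpha^2=H(t)/t$ and $\beta^2=M^2(1+1/t)\varepsilon$. Then, for $0\le p\le1/2$,*

$$
\omega(t):=\|VZ_t\hat\sigma^{1/2}-J(Z_t'\hat\sigma'^{1/2})\|_2\le4\alpha^{1-p}\beta^p.\tag{4.7}
$$

*Proof.* Let $Z=V^*Z_t'V$ and $Y=Z_t'V\hat\sigma^{1/2}$. Since $V^*Y=Z\hat\sigma^{1/2}$, Pythagoras' theorem gives

$$
\|Y-VZ_t\hat\sigma^{1/2}\|_2^2=\|Y\|_2^2-\|Z\hat\sigma^{1/2}\|_2^2+\|(Z-Z_t)\hat\sigma^{1/2}\|_2^2 .
$$

Also $\|\hat\rho^{1/2}(\mathbf 1-Z)\|_2\le\|(\mathbf 1-Z_t')^*V\hat\rho^{1/2}\|_2$. Combining these facts with (4.2), we obtain

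$$
\begin{aligned}
H(t)+t\|Y-VZ_t\hat\sigma^{1/2}\|_2^2
&\le\|(\mathbf 1-Z_t')^*V\hat\rho^{1/2}\|_2^2+t\|Y\|_2^2\\
&\le\Big(H'(t)^{1/2}+M\sqrt{(1+t)\varepsilon}\Big)^2 .
\end{aligned}
$$

The second step uses (4.5), Minkowski's inequality, and (4.2) for the primed pair at $Z_t'$. This proves (4.6).

The function $H$ depends only on the measure $\sum_{\lambda,\mu>0}\mu\operatorname{tr}[P_\lambda Q_\mu]\,\delta_{\lambda/\mu}$, whose Mellin transform is $e^{n\phi}$. Thus $\phi=\phi'$ implies $H=H'$. The last display then gives

$$
\|Y-VZ_t\hat\sigma^{1/2}\|_2^2\le2\alpha\beta+\beta^2 .
$$

By (4.4), $\|Y-J(Z_t'\hat\sigma'^{1/2})\|_2\le\beta$. Hence $\omega(t)\le\sqrt{2\alpha\beta}+2\beta$. On the other hand, (4.2) shows that both terms in $\omega(t)$ have norm at most $\alpha$, so $\omega(t)\le2\alpha$. Use the first estimate if $\beta\le\alpha$ and the second otherwise. ∎

We will apply this under the following hypothesis.

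**Condition (BC).** We have $\phi=\phi'$. For some $R>\xi_{\rm QCB}(\rho,\sigma)$ and infinitely many $n$, there is a channel satisfying (4.3) with $\varepsilon=e^{-nR}$.

All subsequent limits under this condition are taken along those $n$. For $s\in[0,1]$, define

$$
\theta=\frac{d\phi}{ds}(s),\qquad\eta_\sigma=s\theta-\phi(s),\qquad\eta_\rho=\eta_\sigma-\theta .
$$

Then

$$
s\eta_\rho+(1-s)\eta_\sigma=-\phi(s).\tag{4.8}
$$

At a minimizer of $\phi$ on $[0,1]$, we have $\max(\eta_\rho,\eta_\sigma)=\xi_{\rm QCB}(\rho,\sigma)$. Indeed, $\theta=0$ at an interior minimizer, $\theta\ge0$ at $s=0$, and $\theta\le0$ at $s=1$. By continuity we can fix $s\in(0,1)$ and $\zeta>0$ with

$$
\max(\eta_\rho,\eta_\sigma)+\zeta<R.\tag{4.9}
$$

For complex $z$, put

$$
\psi_z=e^{-\phi(s)/2}\rho^{s/2+z}\sigma^{(1-s)/2-z},\qquad\psi=\psi_0,\qquad\tau=\psi\psi^* .
$$

Note that $\|\psi\|_2=1$, so $\tau$ is a state.

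**Lemma 3** (Rigidity). *Under Condition (BC), there are $c>0$ and a disc about $0$ such that, for all large $n$ and all $z$ in the disc,*

$$
\|V\hat\psi_z-J(\hat\psi_z')\|_2\le e^{-cn}.
$$

*Proof.* For $0<\operatorname{Re}a<1$ and $x>0$,

$$
x^a=\frac{\sin\pi a}{\pi}\int_0^\infty t^a\frac{x}{x+t}\frac{dt}t .
$$

Apply this with $x=\lambda/\mu$ and $a=s/2+z$. For small $z$ it gives

$$
\hat\psi_z=e^{-n\phi(s)/2}\,\frac{\sin\pi a}{\pi}\int_0^\infty t^aZ_t\hat\sigma^{1/2}\frac{dt}t,\tag{4.10}
$$

and the same formula holds with primes.

Write $t=e^{n\theta+v}$. Let $L$ bound the second derivative of $\phi$ on $[0,1]$, and let $0<h<\min(s,1-s)$. Use (4.1) with $u=s+h$ if $v\ge0$, and with $u=s-h$ otherwise. Together with (4.9), this gives, for large $n$ and all $v$,

$$
\alpha^2\le\exp(-n\eta_\sigma+nLh^2-sv-h|v|),\qquad
\beta^2\le\exp(-n\eta_\sigma-n\zeta+|v|).
$$

Taking $p=h/8$, we get

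$$
t^s\alpha^{2(1-p)}\beta^{2p}\le\exp\big(n\phi(s)+n(Lh^2-h\zeta/8)-h|v|/4\big).
$$

Fix $h$ so small that $4c:=h\zeta/8-Lh^2$ is positive. By (4.7),

$$
e^{-n\phi(s)/2}\,t^{s/2}\omega(t)\le4\exp(-2cn-h|v|/8).
$$

If $|z|\le h/16$ and $|\theta z|\le c/2$, then $|t^z|\le\exp(cn/2+h|v|/16)$. Integrating over $v$ in (4.10) bounds the required norm by a constant times $e^{-3cn/2}$. ∎

## 5. Noncommuting states

The idea of the next lemma is that a broadcast allows a change of measure to be made on one output while a test is run on the other. This forces a classical variational identity, which fails for noncommuting states.

**Lemma 4.** *Let $\rho,\sigma$ be nonorthogonal, and let $R>\xi_{\rm QCB}(\rho,\sigma)$. Suppose that, for infinitely many $n$, some channel broadcasts $\hat\rho$ and $\hat\sigma$ with loss at most $e^{-nR}$ in both marginals. Then $\rho$ and $\sigma$ commute.*

*Proof.* A Stinespring isometry $V:\mathcal H\to\mathcal H\otimes\mathcal H\otimes\mathcal E$ of the broadcast also dilates each marginal. Both marginals satisfy Condition (BC) with $(\rho',\sigma')=(\rho,\sigma)$. We obtain isometries $J_1,J_2$ with $J_j(AX)=A^{(j)}J_j(X)$, where $A^{(j)}$ acts on output $j$. By (4.4) and Lemma 3,

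$$
\|J_1(\hat\sigma^{1/2})-J_2(\hat\sigma^{1/2})\|_2\le2e^{-nR/2},\qquad
\|J_1(\hat\psi)-J_2(\hat\psi)\|_2\to0.\tag{5.1}
$$

The numbers $\|P_\lambda\hat\psi Q_\mu\|_2^2$ form a probability distribution under which $\log(\lambda/\mu)$ has mean $n\theta$ and variance $O(n)$. Fix $0<\kappa<\zeta$. Let $\sum'$ run over the pairs $\lambda,\mu>0$ with $|\log(\lambda/\mu)-n\theta|\le n\kappa$, and put

$$
A=e^{-n\phi(s)/2}\sum{}'(\lambda/\mu)^{s/2}P_\lambda Q_\mu,\qquad
B=e^{-n\phi(s)/2}\sum{}'(\mu/\lambda)^{(1-s)/2}P_\lambda Q_\mu .
$$

Then $A\hat\sigma^{1/2}=\hat\rho^{1/2}B=\sum'P_\lambda\hat\psi Q_\mu$. By Chebyshev's inequality, this differs from $\hat\psi$ by $o(1)$ in Hilbert–Schmidt norm. Moreover,

$$
\|A\|\le Me^{n(\eta_\sigma+\kappa)/2},\qquad\|B\|\le Me^{n(\eta_\rho+\kappa)/2}.\tag{5.2}
$$

Let $T$ be any projection on $\mathcal H$. We have at once

$$
\|T\hat\psi\|_2\le\|B\|\,\|T\hat\rho^{1/2}\|_2+o(1).\tag{5.3}
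$$

Since $T^{(1)}$ commutes with $A^{(2)}$, (5.1) also gives

$$
\begin{aligned}
\|T\hat\psi\|_2=\|T^{(1)}J_1(\hat\psi)\|_2
&=\|A^{(2)}T^{(1)}J_2(\hat\sigma^{1/2})\|_2+o(1)\\
&\le\|A\|\,\|T\hat\sigma^{1/2}\|_2+o(1).
\end{aligned}\tag{5.4}
$$

In the last step we used $\|A\|e^{-nR/2}\to0$, which follows from (4.9).

The direct part of Stein's lemma [12] states that, for $S<D(\tau\|\sigma)$, there are projections $T$ with $\operatorname{tr}[T\hat\tau]\to1$ and $\operatorname{tr}[T\hat\sigma]\le e^{-nS}$ for large $n$. Since $\|T\hat\psi\|_2^2=\operatorname{tr}[T\hat\tau]$, inequalities (5.2) and (5.4) force $D(\tau\|\sigma)\le\eta_\sigma+\kappa$. Similarly, (5.3) forces $D(\tau\|\rho)\le\eta_\rho+\kappa$. Let $\kappa\to0$ and use (4.8):

$$
sD(\tau\|\rho)+(1-s)D(\tau\|\sigma)\le-\phi(s).\tag{5.5}
$$

For Hermitian $X,Y$, the Gibbs variational principle and Golden's inequality [9] give

$$
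\operatorname{tr}[\tau(X+Y-\log\tau)]\le\log\operatorname{tr}e^{X+Y}\le\log\operatorname{tr}\big[(e^{X/2}e^{Y/2})^2\big].
$$

Take $X=s\log(\rho+\epsilon\mathbf 1)$ and $Y=(1-s)\log(\sigma+\epsilon\mathbf 1)$, and let $\epsilon\to0$. In view of (5.5), the result is $\phi(s)\le\phi(s)+\log\operatorname{tr}[\psi^2]$. Therefore

$$
\|\psi-\psi^*\|_2^2=2-2\operatorname{tr}[\psi^2]\le0 .
$$

Thus $\rho^{s/2}$ commutes with $\sigma^{(1-s)/2}$, and the lemma follows. ∎

*Proof of Theorem 2.* We first show that

$$
\operatorname{Bro}_n\le\operatorname{Sto}_n(1)\le r\operatorname{Gap}_n.\tag{5.6}
$$

The first inequality holds because one can measure once and prepare twice.

For the second we follow [24]. Let $X$ be the classical label $i$. Dilate a measurement $E$ to an isometry with classical outcome $Y$ and remaining system $W$. Then $\chi-I(E)=I(X;W|Y)$. By the theorem of Fawzi and Renner [7], some channel $Y\to YW$ recovers the state of $XYW$ from that of $XY$, with root fidelity $F$ satisfying $-2\log F\le I(X;W|Y)$.

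Follow this recovery by a channel that inverts the isometry. We obtain a measure-and-prepare channel $\Phi$ with

$$
\frac1r\sum_ib^2(\Phi(\hat\rho_i),\hat\rho_i)\le2(1-F)\le-2\log F\le\chi-I(E).
$$

This proves (5.6).

Apply Lemma 1 to the tensor powers, with $N=d^n$, $m\le r(n+1)^d$ and $q=e^{-n\xi_{\rm NC}(\Sigma)}$. It bounds $\operatorname{Gap}_n$ by a polynomial in $n$ times $e^{-n\xi_{\rm NC}(\Sigma)}$. Lemma 4, applied to a noncommuting pair attaining $\xi_{\rm NC}(\Sigma)$, gives

$$
\limsup_{n\to\infty}-\frac1n\log\operatorname{Bro}_n\le\xi_{\rm NC}(\Sigma).
$$

Together with (5.6), these bounds prove the theorem. ∎

## 6. The threshold for quantum memory

In this section the states are faithful, so $\psi$ is invertible. Put

$$
g_z=\psi_z\psi^{-1}=\rho^{s/2}(\rho^z\sigma^{-z})\rho^{-s/2}.
$$

A *word* is a product $g=g_{z_1}^{\pm1}\cdots g_{z_l}^{\pm1}$, and its *length* is $\sum_j|z_j|$. The same expression in the primed states is denoted by $g'$. Since $\|g_z^{\pm1}-\mathbf 1\|=O(|z|)$, short words are uniformly close to $\mathbf 1$, whatever their number of factors.

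**Lemma 5.** *Under Condition (BC), there is $\ell>0$ such that each word $g$ of length at most $\ell$ satisfies*

$$
\|V\hat g\hat\psi-\hat g'J(\hat\psi')\|_2=O(e^{-cn/2}).
$$

*Proof.* Put $\mathcal D(g)=\hat g'V-V\hat g$. By Lemma 3 at $z=0$, the norm in question differs from $\|\mathcal D(g)\hat\psi\|_2$ by at most $\|g'\|^ne^{-cn}$. For a single generator with small $z$, Lemma 3 and (4.4) therefore give

$$
\|\mathcal D(g_z)\hat\psi\|_2\le(1+\|g_z'\|^n)e^{-cn}.
$$

We have the identities

$$
\mathcal D(gh)=\hat g'\mathcal D(h)+\mathcal D(g)\hat h,\qquad
\mathcal D(g^{-1})=-(\hat g')^{-1}\mathcal D(g)\hat g^{-1}.
$$

They express $\mathcal D(g)\hat\psi$ as a sum of $l$ terms of the form

$$
\pm\,\hat h_1'\;\mathcal D(g_{z_j})\hat\psi\;(\psi^{-1}h_2\psi)^{\otimes n},
$$

where $h_1,h_2$ are words no longer than $g$. Choose $\ell$ so small that $\|h'\|$ and $\|\psi^{-1}h\psi\|$ are at most $e^{c/6}$ for all words $h$ of length at most $\ell$. Each term then has norm at most $2e^{-cn/2}$. ∎

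Let $\mathfrak s$ and $\gamma$ now refer to the pair $(\rho,\sigma)$. The next argument is of Chow–Rashevskii type.

**Lemma 6.** *For every $\ell>0$ and all sufficiently small $X\in\mathfrak s$, the matrix $e^X$ is a word of length at most $\ell$.*

*Proof.* Set

$$
X_z=(\partial_zg_z)g_z^{-1}=\rho^{s/2+z}(\log\rho-\log\sigma)\rho^{-s/2-z}.
$$

Let $\mathfrak m$ be the complex span of all $hX_zh^{-1}$, with $h$ a word and $z\in\mathbb C$. It is invariant under conjugation by words. Differentiating conjugation by $g_z$ gives $[X_z,\mathfrak m]\subset\mathfrak m$, and hence $[\mathfrak m,\mathfrak m]\subset\mathfrak m$. Because $g_0=\mathbf 1$ and $\partial_zg_z=X_zg_z$, all words belong to the connected Lie group with Lie algebra $\mathfrak m$.

For a fixed pattern of signs, $hX_zh^{-1}$ is an entire function of its parameters. Its values near the origin therefore span the same space as all its values. So $\mathfrak m$ has a basis $h_jX_{z_j}h_j^{-1}$, with at most $d^2$ elements, in which the $h_j$ are arbitrarily short and the $z_j$ arbitrarily small. The map

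$$
(v_j)\longmapsto\prod_jh_j\,g_{z_j+v_j}\,g_{z_j}^{-1}\,h_j^{-1}
$$

sends $0$ to $\mathbf 1$, and its differential at $0$ is onto $\mathfrak m$. By the inverse function theorem, words of length at most $\ell$ cover a neighborhood of $\mathbf 1$ in that group.

It remains to show that $\mathfrak s\subset\mathfrak m$. Differentiating $X_z$ at $z=-s/2$ shows that $\mathfrak m$ contains $(\operatorname{ad}\log\rho)^j(\log\rho-\log\sigma)$ for all $j\ge0$. The Lie algebra $\mathfrak m_0$ generated by these elements is invariant under $\operatorname{ad}\log\rho$. Thus $\mathfrak m_0+\mathbb C\log\rho$ is a Lie algebra containing both logarithms, and its derived algebra lies in $\mathfrak m_0$. ∎

Let $G\subset SU(d)$ be the compact connected group whose Lie algebra is the skew-Hermitian part of $\mathfrak s$. It acts on $\mathcal H$ by $U\mapsto\hat U$. Write $\mathfrak s_h$ for the Hermitian part of $\mathfrak s$, and put $\tau_X=e^X\tau e^X/\operatorname{tr}[e^X\tau e^X]$ for $X\in\mathfrak s_h$.

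The following lemma is a form of the concentration of highest weights (compare [14]). We use standard facts of representation theory, for which see [15].

**Lemma 7.** *Suppose $\gamma\ge1$. There are arbitrarily small $X\in\mathfrak s_h$ with the following property. For some $a>0$, the projection $\Theta_n$ onto the sum of the irreducible $G$-submodules of $\mathcal H$ of dimension at least $an^\gamma$ satisfies $\operatorname{tr}[\Theta_n\hat\tau_X]\to1$.*

*Proof.* Identify $\mathfrak s_h$ with its dual by the trace form, and let $m(X)$ be the orthogonal projection of $\tau_X$ onto $\mathfrak s_h$. The differential of $m$ at $0$ has the quadratic form

$$
2\big(\operatorname{tr}[\tau X^2]-(\operatorname{tr}[\tau X])^2\big).
$$

This is positive definite, because $\tau$ is faithful and $\mathfrak s_h$ consists of traceless matrices. Hence $m$ is a local diffeomorphism.

Let $p$ be the invariant polynomial of degree $2\gamma$ that restricts to $p(\nu)=\prod_{\alpha>0}(\alpha,\nu)^2$ on a Cartan subalgebra, the product being over the positive roots. It is nonnegative and not identically zero. So there are arbitrarily small $X$ with $p(m(X))>0$.

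The symmetrization $p^\sharp$ of $p$ is central in the enveloping algebra. By Harish-Chandra's theorem, it acts on the module of highest weight $\nu$ as the scalar

$$
p(\nu)+O\big((1+|\nu|)^{2\gamma-1}\big).
$$

The weights occurring in $\mathcal H$ are $O(n)$.

For $Y\in\mathfrak s_h$, the average of $Y$ over the $n$ tensor factors is uniformly bounded. In the state $\hat\tau_X$ it has mean $\operatorname{tr}[m(X)Y]$ and variance $O(1/n)$. Replacing these averages by their means one at a time gives

$$
\big\|\big(n^{-2\gamma}p^\sharp-p(m(X))\big)\hat\tau_X^{1/2}\big\|_2\to0 .
$$

Thus $n^{-2\gamma}p(\nu)$ converges in probability to $p(m(X))>0$. By Weyl's formula, the dimension of the module is at least a positive constant times $p(\nu)^{1/2}$. ∎

*Proof of Theorem 3.* (a) The algebra $\mathfrak l$ of the whole set $\Sigma$ acts on $\mathcal H$ by sums over the tensor factors. Decompose $\mathcal H$ orthogonally into irreducible $\mathfrak l$-modules. Each is invariant under every $\hat\rho_i$, which is the exponential of the action of $\log\rho_i$.

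The center of $\mathfrak l$ acts on each module by scalars, and the highest weights are $O(n)$. Weyl's formula therefore bounds the dimensions by $Cn^{\gamma(\Sigma)}$. Pinching by this decomposition fixes all the states and has Kraus operators of rank at most $Cn^{\gamma(\Sigma)}$.

(b) Since $\operatorname{Sto}_n(k_n)\le\operatorname{Sto}_n(1)$, one inequality follows from Theorem 2. Suppose the other fails. Then Condition (BC) holds for $(\rho,\sigma)=(\rho',\sigma')=(\rho_i,\rho_j)$, with channels whose Kraus operators $K_e$ have rank at most $k_n$.

Write $V=\sum_eK_e\otimes|e\rangle$. Let $\Pi_e$ project onto the range of $K_e$, and put $\Pi=\sum_e\Pi_e\otimes|e\rangle\langle e|$. Then $\Pi V=V$.

Take $\ell$ from Lemma 5. By Lemma 6, there is an open neighborhood $\mathcal U$ of $\mathbf 1$ in $G$ consisting of words of length at most $\ell/2$. Choose $X$ as in Lemma 7, so small that $e^X$ is also such a word and $\|e^X\psi\|_2\ge e^{-c/4}$. Set

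$$
\Psi=\big(e^X\psi/\|e^X\psi\|_2\big)^{\otimes n},\qquad\text{so that}\quad\Psi\Psi^*=\hat\tau_X .
$$

Lemma 5, applied to the word $Ue^X$, gives $\|V\hat U\Psi-\hat UJ(\Psi)\|_2\to0$ for each $U\in\mathcal U$. By Lemma 7, $J(\Psi)$ differs by $o(1)$ from $W=J(\Theta_n\Psi)$. Since $\Pi V=V$, it follows that

$$
\|\Pi\hat UW\|_2\to1\qquad\text{for each }U\in\mathcal U.\tag{6.1}
$$

Write $W=\sum_eW_e\otimes|e\rangle$. By (4.4), $\Theta_nW_e=W_e$. Schur's lemma gives, for normalized Haar measure,

$$
\Big\|\int_G\hat UW_eW_e^*\hat U^*\,dU\Big\|\le\frac{\|W_e\|_2^2}{an^\gamma}.
$$

Taking the trace against $\Pi_e$ and summing over $e$, we obtain

$$
\int_G\|\Pi\hat UW\|_2^2\,dU\le\frac{k_n}{an^\gamma}\to0 .
$$

As $\mathcal U$ has positive measure, this contradicts (6.1) and Fatou's lemma. ∎

## 7. The Le Cam distance between product experiments

We use the following result of Guţă and Jenčová [10, Theorem 3.5]. Two pairs of faithful states are equivalent if and only if

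$$
\operatorname{tr}[\sigma w]=\operatorname{tr}[\sigma'w']\tag{7.1}
$$

for every product $w$ of Connes cocycles $\rho^{it}\sigma^{-it}$, $t\in\mathbb R$, and their inverses. Here $w'$ is the corresponding product for the second pair.

**Lemma 8.** *Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of distinct faithful states, and let $R>\xi_{\rm QCB}(\rho,\sigma)$. If the Le Cam distance between their $n$th tensor powers is at most $e^{-nR}$ for infinitely many $n$, then the pairs are equivalent.*

*Proof.* By (2.1), there are channels satisfying (4.3) in both directions. We first show that $\phi=\phi'$.

Up to a factor of two, $H(t)$ equals $\sum\min(\lambda,t\mu)\operatorname{tr}[P_\lambda Q_\mu]$. This is the weighted Bayes risk between the two classical product distributions of [21]. Chernoff's theorem thus gives

$$
\lim_{n\to\infty}\frac1n\log H(e^{nv})=\min_{0\le u\le1}\{(1-u)v+\phi(u)\},\tag{7.2}
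$$

and likewise with primes. At $v=0$, the right side exceeds $-R$. Applying (4.6) in both directions shows that the limits (7.2) for the two pairs agree for all small $|v|$.

The functions $\phi$ and $\phi'$ are strictly convex and vanish at $0$ and $1$. The minima in (7.2) are therefore interior for small $|v|$. By Legendre duality, $\phi=\phi'$ on an interval, and by analyticity everywhere. So Condition (BC) holds.

Both $V$ and $J$ preserve inner products. Hence Lemmas 3 and 5 give, for each sufficiently short word $g$,

$$
\operatorname{tr}[\psi^*g\psi]^n-\operatorname{tr}[\psi'^*g'\psi']^n=O(e^{-cn/2}).
$$

For short words, the first trace has modulus greater than $e^{-c/2}$. The two traces must then have equal moduli.

For a fixed pattern of signs, both traces are entire functions of $z_1,\dots,z_l$ and equal $1$ at the origin. Their ratio is holomorphic and of modulus one near the origin, so they coincide identically.

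Write $g=\rho^{s/2}w\rho^{-s/2}$, where $w$ is a product of matrices $(\rho^z\sigma^{-z})^{\pm1}$ with arbitrary complex $z$. The identity just proved reads

$$
\operatorname{tr}[\sigma^{1-s}\rho^sw]=\operatorname{tr}[\sigma'^{\,1-s}\rho'^{\,s}w'].
$$

Replacing $w$ by $\rho^{-s}\sigma^sw$ gives (7.1). ∎

*Proof of Theorem 4.* Guessing the index and preparing the corresponding state of the other experiment gives, by Theorem 1,

$$
\Delta(\Sigma^{\otimes n},\Sigma'^{\otimes n})\le e^{-n\xi_{\rm QCB}(\Sigma)+o(n)}.
$$

Restriction to a pair of indices cannot increase $\Delta$. Lemma 8, applied to the inequivalent pair in the hypothesis, excludes any larger exponent, even along a subsequence. ∎
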